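# Worst-case false discovery rate of the bootstrap stepdown method without exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the bootstrap stepdown method of Romano, Shaikh, and Wolf (Test 17:417–442, 2008) for testing $s$ two-sided hypotheses at false discovery rate (FDR) $\alpha$. The method is asymptotically valid when the limiting null statistics are exchangeable, and its authors left open whether this assumption is needed. We drop it, keep the other assumptions, and let the sample size grow with $s$ and the distribution fixed. For unstudentized means of normal data, the limiting FDR can be arbitrarily close to one at every $\alpha$, provided that $s$ is large. If the limiting null statistics share a marginal distribution, as $t$-statistics do, then the limiting FDR is at most $4\alpha(1+\log\min\{s,1/\alpha\})$. An example with a nonnormal limit law attains this order. For $t$-statistics of normal data, the worst case has exact order $\alpha\log s$ when $s$ is large and $\alpha$ is sufficiently small given $s$.

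**Keywords** Bootstrap · Exchangeability · False discovery rate · Stepdown procedure · Studentization

**Mathematics Subject Classification** 62G09 · 62G20 · 62H15 · 62J15

## 1 Introduction

Suppose that $s$ null hypotheses are to be tested using dependent statistics. The *false discovery proportion* (FDP) is the share of true hypotheses among those rejected, and the *false discovery rate* (FDR) is its mean. One would like to keep the FDR below $\alpha$ while using the data to learn about the dependence.

Romano et al. (2008a), henceforth RSW, propose a bootstrap stepdown method for this purpose. They prove its asymptotic validity when the statistics of the true hypotheses have an exchangeable limit law. For $t$-statistics, this requires all of the corresponding correlations to be equal. Their simulations, which include 1,000 random correlation matrices, reveal no failure when the assumption is violated. In the rejoinder to the discussion, they leave its removal for future research (Romano et al. 2008b, Sect. 3).

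We show that the assumption cannot be removed, and we determine how much control remains without it. RSW allow both studentized and unstudentized statistics, and the answers for the two are very different.

- Without studentization, the limiting FDR has supremum one at every level, even for means of normal data (Theorem 1).
- With a common limiting null marginal, the limiting FDR is at most $4\alpha(1+\log\min\{s,1/\alpha\})$ (Theorem 2). Over general limit laws, this order is exact (Theorem 3).
- For ordinary $t$-statistics of normal data, inflation of order $\log s$ occurs at sufficiently small levels (Theorem 4). Hence no constant multiple of $\alpha$ bounds the FDR, even in this case.

Section 2 defines the method, and Sect. 3 reviews related work. Section 4 reduces the question to a limit problem and explains the source of the failure. Sections 5–7 treat the three cases above in turn. Section 8 contains closing remarks.

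## 2 Setup and notation

Data $X_1,\dots,X_n$ from a distribution $P$ are used to test $H_i:\theta_i(P)=\theta_{0,i}$, $i=1,\dots,s$, with the statistics
$$T_{n,i}=\sqrt n\,|\hat\theta_{n,i}-\theta_{0,i}|/\hat\sigma_{n,i}.$$
The unstudentized case is $\hat\sigma_{n,i}\equiv1$. We label the hypotheses so that the first $k$ are true, and we put $m=s-k$. Since the FDR vanishes when $k=0$, we take $k\ge1$. Throughout, $0/0=0$, $\Phi$ is the standard normal c.d.f., and $\bar\Phi=1-\Phi$.

An *ordering* $\pi=(\pi_1,\pi_2,\dots)$ lists hypotheses from least to most significant. Given $\pi$, critical values $c=(c_1,c_2,\dots)$, and a vector $x$, let $x_{1:j}\le\dots\le x_{j:j}$ be the sorted values of $x_{\pi_1},\dots,x_{\pi_j}$. Define
$$A_j=\max\{l\le j:x_{l:j}<c_l\},\qquad V_j=j-A_j,$$
where $\max\emptyset=0$. A stepdown test of these $j$ values accepts $A_j$ hypotheses and rejects $V_j$. We say that position $l$ *passes* if $x_{l:j}\ge c_l$. Adding a value can only lower the $l$th smallest one, so
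$$0=A_0\le A_1\le A_2\le\cdots.\tag{1}$$
When $x$ is random, put
$$\Psi_j(\pi,c)=E\Big[\frac{j-A_j}{s-A_j}\Big].$$
This is the FDR if $\pi_1,\dots,\pi_j$ are the true hypotheses and all other statistics are infinite. Critical values are computed recursively by
$$c_j=\inf\{u\ge0:\Psi_j(\pi,(c_1,\dots,c_{j-1},u))\le\alpha\}.\tag{2}$$

The *bootstrap method* uses (2) with $\pi$ equal to the observed ordering of the $T_{n,i}$, and with $x$ distributed as the centered bootstrap statistics $\sqrt n|\hat\theta^*_{n,i}-\theta_i(\hat P_n)|/\hat\sigma^*_{n,i}$. It then applies the stepdown test to the observed statistics. This is equation (17) and Remark 1 of RSW, except that we write $0$ for their critical value $-\infty$, which changes no decision.

**Assumption 1** The vector $(\sqrt n(\hat\theta_{n,i}-\theta_i(P))/\hat\sigma_{n,i})_{i\le s}$ converges weakly, and its bootstrap law converges weakly in probability to the same limit. Each $\hat\sigma_{n,i}$ converges in probability to a positive constant. The limit law of the first $k$ coordinates has continuous marginals and connected support.

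We write $T=(T_1,\dots,T_k)$ for the weak limit of $(T_{n,1},\dots,T_{n,k})$, and $T_{(1)}\le\dots\le T_{(k)}$ for its order statistics.

In the *normal model*, the data are i.i.d. $N(\theta,\Sigma)$ with $\Sigma$ positive definite, $\theta_0=0$, $\hat\theta_n$ is the sample mean, and Efron's bootstrap is used. Assumption 1 then holds with or without the usual studentization, by the bootstrap central limit theorem (Bickel and Freedman 1981).

## 3 Previous results on the FDR under dependence

Troendle (2000) introduces the recursion (2) for symmetric multivariate $t$-statistics; see also Somerville (2004). Theorem 1 of RSW states that $\limsup_n\mathrm{FDR}_P\le\alpha$ under Assumption 1 if the limit law of the first $k$ coordinates is exchangeable. Their Remark 8 is the closest precursor of our work. It observes that, with unequal variances, the bootstrap critical values remain random in the limit, but it does not show that the FDR exceeds $\alpha$. We know of no earlier counterexample for this method, and of no earlier dimension-free bound without exchangeability. RSW also give a subsampling method that does not need exchangeability, and our results do not concern it.

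More is known about the method of Benjamini and Hochberg (1995). Under arbitrary dependence, its FDR can be inflated by a factor of order $\log s$, and by no more (Benjamini and Yekutieli 2001; Guo and Rao 2008). Su (2018) obtains a sharp bound of order $\alpha\log(1/\alpha)$ under positive dependence among the nulls. Like him, we pass from a tail bound for the FDP to a logarithmic bound for its mean. For two-sided normal tests, Dobriban (2026) disproves control at the nominal level, and Lei (2026) shows that the inflation factor is unbounded. Fithian and Lei (2022) obtain valid procedures under known dependence by a different form of calibration.

Delattre and Roquain (2015) give examples in which a related heuristic for controlling the FDP fails. The mechanism studied here differs from these. In our limit problem the dependence is known and every false hypothesis is rejected, so the entire excess comes from the data-dependent ordering in (2).

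## 4 Motivation for the results

From now on, $\pi$ orders the $k$ true hypotheses, and $\Psi_j$ is computed from an independent copy $T^*$ of $T$. Call $c\in[0,\infty)^k$ *calibrated* for $\pi$ if, for every $j\le k$,
$$\Psi_j(\pi,c)\le\alpha,\quad\text{with equality if }c_j>0.$$
Call $T$ *regular* if its support contains the origin and its coordinates are almost surely distinct. This holds in the normal model.

**Lemma 1** *Suppose that Assumption 1 holds.*

(i) *Every subsequence has a further subsequence along which the FDP converges weakly to $V/(m+V)$. Here $V$ is defined jointly with $T$, an ordering $\pi$ that sorts $T$, and a vector $c$ calibrated for $\pi$, in such a way that $T_{(j)}\ge c_j$ for all $j>k-V$.*

(ii) *If $T$ is regular, then each $\pi$ has a unique calibrated vector $c(\pi)$. Moreover, $\mathrm{FDR}_P\to E[V/(m+V)]$, where $V$ is the number of stepdown rejections for $T$ with $c(\pi)$, and $\pi$ sorts $T$.*

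*Proof* We first establish a continuity property. Fix $\pi$, let laws $Q_l$ converge weakly to a law $Q$ with continuous marginals, and let $c^l$ be obtained from $Q_l$ by (2). These vectors are bounded, since $\Psi_j\le Q_l\{\max_i x_i\ge c_j\}$. The integrand of $\Psi_j$ depends only on the indicators $1\{x_i\ge c_h\}$, so $\Psi_j$ is jointly continuous in the law and in $c$ at $Q$. Evaluating it at $c_j^l+1/l$, and at $c_j^l-1/l$ when this is positive, shows that every limit point of $c^l$ is calibrated under $Q$.

All $s$ bootstrap critical values are likewise bounded in probability, whereas the statistics of false hypotheses diverge. With probability tending to one, the false hypotheses therefore occupy the top $m$ positions and are rejected. The null statistics, their ordering, the first $k$ critical values, and the number of false rejections are jointly tight. Take a subsequence along which they converge weakly and the bootstrap law converges almost surely. The continuity property gives (i), since the relations asserted there are closed.

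If $T$ is regular, then the support of $\max_{i\le j}T_{\pi_i}$ is an interval starting at zero. Hence $\Psi_j$ is strictly decreasing in $c_j$ wherever it is positive, which gives uniqueness. The critical values thus converge in probability for each $\pi$, and the continuous mapping theorem gives (ii). □

Under exchangeability, $c(\pi)$ does not depend on $\pi$, and the limiting FDR is $\Psi_k\le\alpha$. In general, $c(\pi)$ is calibrated for the copy $T^*$ but applied to the vector $T$ that selected $\pi$. Our examples make $c(\pi)$ stop $T^*$ far more readily than it stops $T$.

*Remark 1* Suppose that the ordering used in (2) instead lists the hypotheses with $T_{n,i}\le\log n$ first, in a fixed order. Then $\pi$ is nonrandom in the limit, and for regular $T$ the limiting FDR is again $\Psi_k\le\alpha$. This repair is only pointwise in $P$.

## 5 Unstudentized statistics

**Theorem 1** *For all $\alpha,\epsilon\in(0,1)$, there exist $s$, $\theta$, and $\Sigma$ in the normal model for which the bootstrap method with $\hat\sigma_{n,i}\equiv1$ satisfies $\lim_n\mathrm{FDR}_P>1-\epsilon$.*

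*Proof* **Construction.** Fix an integer $q$ and a number $\eta>0$. Let $h$ be a large perfect square and $m$ a much larger multiple of $h$. Put $k=qm$. Let $Y,B_1,\dots,B_h$ be absolute values of independent standard normals.

Divide the positions $1,\dots,k$ into $h$ stretches of length $g=k/h$. Stretch $l$ consists of $g-2$ singleton cells, each containing $Y$, followed by one cell containing the pair $(Y,B_l)$. Add independent $N(0,K^{-2})$ noise to each entry inside the absolute value, and multiply the $i$th cell by $K^i$. This defines $T$ with a positive definite covariance matrix. The $m$ false hypotheses are given independent coordinates with mean one.

As $K\to\infty$, the cells appear in their given order with probability tending to one. After rescaling, we obtain a *separated problem*, in which values are sorted only within cells. The continuity and uniqueness arguments of Lemma 1 apply to the rescaled critical values, so the limiting FDR converges to that of the separated problem. It suffices to study the latter.

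**Calibration.** Call pair $l$ *$Y$-first* if the observed values satisfy $Y<B_l$. A *$Y$-position* is a singleton or the lower position of a $Y$-first pair. A *$B$-position* is the lower position of any other pair.

Fix the observed ordering, and compute $A_j$ from independent copies $Y^*,B_l^*$. Put $r(a)=1/(s-a)$ and $\psi_j=E\,r(A_j)$. Calibration says that $\psi_j\ge(1-\alpha)r(j)$, with equality if $c_j>0$. Consequently,
$$c_j>0\quad\Longrightarrow\quad\psi_j-\psi_{j-1}\le m^{-2}\ \text{ and }\ r(j)-\psi_j\ge\alpha/s.\tag{3}$$

At a $B$-position, independence gives
$$\psi_j-\psi_{j-1}=P\{B_l^*<c_j\}\,(r(j)-\psi_{j-1}).$$
By (1) and (3), $P\{B_l^*<c_j\}\le s/(\alpha m^2)$. These critical values are therefore bounded by a nonrandom $b_m\to0$, and we may assume that $b_m<\eta$.

At consecutive $Y$-positions, $c_j\ge c_{j-1}$. Otherwise, $A_j=A_{j-1}$ whenever $V_{j-1}>0$, which would give $\Psi_j>\Psi_{j-1}=\alpha$.

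**A contraction.** Let $A_j'\le A_j$ be the value of $A_j$ when $Y^*$ is replaced by $\infty$, and set
$$D_j=E\big[(r(A_j)-r(A_j'))\,1\{Y^*\ge\eta\}\big].$$
We claim the following.

- (a) At a $Y$-position with $c_j\le\eta$, $D_j=D_{j-1}$.
- (b) At the upper position of a $Y$-first pair, $D_j\le P\{B_l^*\ge c_{j-1}\}D_{j-1}+m^{-2}$.
- (c) At every position, $D_j\le D_{j-1}+m^{-2}$.

Claim (a) is immediate. For (b), first set $c_j=0$. If $B_l^*<c_{j-1}$, then $A_j=A_j'=j-1$; otherwise, neither index changes. Since $B_l^*$ is independent of the earlier variables, this gives the first term. Raising $c_j$ to its actual value leaves $A_j'$ unchanged and, by (1) and (3), raises $\psi_j$ by at most $m^{-2}$.

Claim (c) follows from (1) and (3) when $c_j>0$. When $c_j=0$, either (b) applies or nothing changes on $\{Y^*\ge\eta\}$, because $b_m<\eta$.

Call a stretch *active* if the critical value of its last singleton exceeds $\eta$. Within an inactive stretch, $D$ increases by at most $2m^{-2}$. Within an active stretch, it increases by at most $gm^{-2}$. If an active stretch ends in a $Y$-first pair, then the value of $D$ inherited from earlier stretches is also multiplied by at most $\rho=P\{B_1\ge\eta\}<1$.

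Activity depends only on the order within earlier pairs. Given $Y$, the pairs are independently $Y$-first with probability $2\bar\Phi(Y)>0$. Hence the probability that some $\sqrt h$ successive active stretches contain no $Y$-first pair is at most
$$\delta_h=E\min\{1,\,h(1-2\bar\Phi(Y))^{\sqrt h}\},$$
which tends to zero as $h\to\infty$. Outside this event, summing a geometric series gives
$$s\max_jD_j\le\frac{s}{m^2}\Big(2h+\frac{2g\sqrt h}{1-\rho}\Big)=(q+1)\Big(\frac{2h}{m}+\frac{2q}{(1-\rho)\sqrt h}\Big).$$
Choose $h$, and then $m$, so that this is less than $\alpha\beta_1\beta_2$, where $\beta_i=P\{i\eta\le Y<(i+1)\eta\}$.

**All critical values are small.** If $c_j>2\eta$ at a $Y$-position, then $A_j=j$ on $\{\eta\le Y^*<2\eta\}$. Since $A_j'$ is independent of $Y^*$ and $E\,r(A_j')\le\psi_j$, (3) gives $D_j\ge\beta_1\alpha/s$. This is a contradiction.

If $c_j>3\eta$ at the upper position of a pair, then $A_j=j$ and $A_j'=A_{j-2}'$ on $\{\eta\le Y^*<2\eta\le B_l^*<3\eta\}$. This gives $D_j\ge\beta_1\beta_2\alpha/s$, again a contradiction.

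Thus all $k$ true hypotheses are rejected if, in addition, $Y>3\eta$ and $\min_lB_l>b_m$. The FDR is at least
$$\frac q{q+1}\big(P\{Y>3\eta\}-\delta_h-hP\{B_1\le b_m\}\big).$$
This exceeds $1-\epsilon$ for suitable $q$ and $\eta$ and sufficiently large $h$ and $m$. □

## 6 Statistics with a common null marginal

The preceding example relies on very unequal scales. We next show that equal marginals prevent a complete loss of control, whatever the dependence.

**Theorem 2** *Suppose that Assumption 1 holds and that $T_1,\dots,T_k$ are identically distributed. Then the bootstrap method satisfies*
$$\limsup_{n\to\infty}P\{\mathrm{FDP}\ge\gamma\}\le4\alpha/\gamma\quad\text{for all }\gamma\in(0,1],\tag{4}$$
$$\limsup_{n\to\infty}\mathrm{FDR}_P\le4\alpha\big(1+\log\min\{s,1/\alpha\}\big).\tag{5}$$

*Proof* Take $(T,\pi,c,V)$ as in Lemma 1(i). Fix $1\le b\le k$, and put $a=\lfloor b/2\rfloor$ and $d=b-a$, so that $b/2\le d\le a+1$.

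Consider a realization with $V\ge b$, and write $x=T_{(k-a)}$. Then $c_j\le x$ at each of the $d$ positions $k-b<j\le k-a$. Let $N$ count the indices among $\pi_1,\dots,\pi_{k-a}$ with $T_i^*\ge x$, and let $N'$ be the same count among the other $a$ indices. In the next three displays, only $T^*$ is random.

The stepdown test of $T^*_{\pi_1},\dots,T^*_{\pi_{k-a}}$ makes at least $\min\{d,N\}$ rejections. Calibration at $j=k-a$ therefore gives
$$E\min\{d,N\}\le\alpha(m+b).$$
Let $p=P\{T_1^*\ge x\}$. Counting just $d$ of the first $k-a$ indices shows that $E\min\{d,N\}\ge dp$, while $EN'=ap$. Moreover,
$$1\{N+N'\ge a+1\}\le\frac{\min\{d,N\}}d+\frac{N'}{a+1}.$$
It follows that
$$G(x):=P\{T^*_{(k-a)}\ge x\}\le\frac2d\,E\min\{d,N\}\le\frac{4\alpha(m+b)}b.$$

The function $G$ does not depend on $\pi$, and $P\{G(T_{(k-a)})\le u\}\le u$ for all $u\ge0$. Hence $P\{V\ge b\}\le4\alpha(m+b)/b$. Taking the least $b$ with $b/(m+b)\ge\gamma$, if there is one, proves (4).

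For (5), integrate the tail bound over $\gamma$. The interval $(0,\alpha]$ contributes at most $\alpha$. Alternatively, $(0,1/s]$ contributes at most $4\alpha$, since a nonzero FDP is at least $1/s$. □

*Remark 2* Control of the FDR would imply (4) with $1$ in place of $4$, by Markov's inequality. This consequence of FDR control thus survives up to a constant factor. The next result shows that control of the mean does not.

**Theorem 3** *For every $s>56$ and $\alpha<1/2$, there is a testing problem satisfying the conditions of Theorem 2 in which*
$$\lim_{n\to\infty}\mathrm{FDR}_P\ge\frac\alpha8\log\min\Big\{\frac s{56},\frac1{2\alpha}\Big\}.$$

*Proof* Put $m=\lfloor s/8\rfloor$. We use uniform $p$-values $p_i=1-T_i$ and thresholds $t_j=1-c_j$. Let $U$ be uniform on $[0,1]$. Let $k-1$ of the null $p$-values equal $U$. The remaining *special* one equals $4\alpha/3-U$ if $U\le4\alpha/3$, and equals $U$ otherwise.

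Consider an ordering with exactly $d$ hypotheses above the special one, where $1\le d\le m/6$. Put $N=k-d-1\ge3s/4$. Induction gives $t_j=\min\{1,\alpha s/j\}$ for $j\le N$, so $t_N\le4\alpha/3\le t_1$.

If $t_{N+1}\ge2\alpha/3$, then all $N+1$ hypotheses are rejected whenever $U^*\le t_N$. This would give $\Psi_{N+1}\ge t_N(N+1)/s>\alpha$. Thus $t_{N+1}<2\alpha/3$.

For $j>N+1$, position $N+1$ is not occupied by the smallest $p$-value, so its occupant is at least $U^*$. It therefore fails when $U^*>2\alpha/3$, in which case $V_j\le d$. If $t_j<1$, we obtain
$$\alpha=\Psi_j\le\frac{2\alpha}3+\frac dm\max\Big\{t_j,\frac{4\alpha}3\Big\}.$$
Hence $t_j\ge\min\{1,\alpha m/(3d)\}$ at each of the top $d$ positions.

When $2\alpha<U<\min\{1,\alpha m/3\}$, all observed null $p$-values are tied. Break the ties so that $d=\lfloor\alpha m/(3U)\rfloor$. Then the top $d$ are rejected, and $\mathrm{FDP}\ge d/(m+d)\ge\alpha/(7U)$. Integration gives the asserted bound with $7$ in place of $8$.

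To produce this ordering with a regular law, partition $[0,1]$ into intervals of length $\epsilon$. Assign to each interval the ordering prescribed at its right endpoint, or any ordering if none is prescribed. Shift each $p_i$ cyclically within its interval by $\epsilon^2$ times its assigned rank. This preserves uniformity and yields the assigned order, on the relevant range of $U$, outside an event of probability $O(k\epsilon)$. With probability $\epsilon$, replace the whole vector by independent uniforms. The resulting law has full support and no ties. The continuity property in Lemma 1 and Fatou's lemma give the bound for small $\epsilon$.

Finally, any law $J$ can arise as the limit law. Observe i.i.d. pairs $(X_l',\xi_l)$, where $X_l'$ is uniform on $\theta+[0,1]^s$ and $\xi_l\sim J$ is independent of it. Take $\hat\theta_n=\min_lX_l'+\xi_1/\sqrt n$, with a coordinatewise minimum, and $\hat\sigma_{n,i}\equiv1$. The limit law is $J$, and the parametric bootstrap is exact by location equivariance. □

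## 7 The case of $t$-statistics

Theorem 3 uses an artificial estimator. One might still hope that a normal limit law, together with studentization, restores control up to a constant. It does not.

**Theorem 4** *There are absolute constants $c>0$ and $s_*$ with the following property. For every $s\ge s_*$ and every $\alpha$ sufficiently small given $s$, there exist $\theta$ and $\Sigma$ in the normal model for which the bootstrap method with $t$-statistics satisfies*
$$\lim_{n\to\infty}\mathrm{FDR}_P\ge c\,\alpha\log s.$$

By (5), the order $\alpha\log s$ is exact in this regime. As in Theorem 3, the observed ordering will place an unusually strict threshold where it frees part of the level for the observed top statistics. We first describe the problem that arises as $\alpha\to0$.

### 7.1 A limiting problem

All constants below are absolute, and $s$ is sufficiently large. Put $\varrho=\bar\Phi(5)$, $K=\lceil240/\varrho\rceil$, and
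$$L=\lfloor(\log s)/46\rfloor,\qquad M=KL,\qquad w=\lfloor\varrho M/2\rfloor,$$
$$b_\ell=4^\ell M,\qquad f_\ell=2^{L-\ell}M,\qquad S=\sum_{\ell=1}^Lf_\ell b_\ell,\qquad m=S^{10}.$$
Then $10L\le\log m\le15L$ and $s\ge2m^3$.

Among the $k=s-m$ true hypotheses, there are $f_\ell$ *blocks* of size $b_\ell$ for each class $\ell=1,\dots,L$. The remaining ones form the *main group*. Let $\xi,W_1,\dots,W_M$ be independent standard normals. Each member $i$ of the main group has a type and a variable $G_i$, and for $x>0$ we put $p_i=x\exp(\mathrm{Var}(G_i)/2-G_i)$:

| Type | Number | $G_i$ | $p_i$ |
|---|---|---|---|
| 0 | all others | $0$ | $x$ |
| 1 | $S$ | $\xi$ | $xe^{1/2-\xi}$ |
| 2 | $M$ | $\xi+W_a,\ a\le M$ | $xe^{1-\xi-W_a}$ |
| 3 | $w$ | $-4\xi$ | $xe^{8+4\xi}$ |

Define a measure $\nu$ on $(0,\infty]^k$ as a sum of components. In the main component, $x$ has Lebesgue measure on $(0,\infty)$, the main group is as in the table, and all other coordinates are infinite. In the component of a block, the coordinates of that block share one value with Lebesgue measure, and all others are infinite. Thus $\nu\{p_i\le t\}=t$ for every $i$. Sets described in terms of $x$ belong to the main component.

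An ordering *of class $\ell$* lists, from least to most significant:

1. all but $3M-w+b_\ell$ members of type 0, say $N$ of them;
2. the members of types 1, 2, and 3, in that order;
3. the remaining members of type 0;
4. the members of the blocks, ending with a block of class $\ell$.

Note that $N\ge m^3$. Put $j_0=N+S+M$ and $j_2=j_0+S$. The last block occupies the positions $j>j_2+3M$.

Small values are now significant, and position $j$ passes if its occupant is at most $t_j$. With $g_j(a)=(j-a)_+/(s-a)$, calibration becomes
$$\int g_j(A_j)\,d\nu=1,\qquad j=1,\dots,k.\tag{6}$$

The proof of Theorem 4 rests on the following lemma.

**Lemma 2** *There is a constant $\kappa>0$ such that, for every ordering of class $\ell$, every solution $t\in(0,\infty)^k$ of (6) has $t_j\ge\kappa m/(f_\ell b_\ell)$ at each of the last $b_\ell$ positions.*

*Proof* **Step 1: the thresholds up to $j_0$.** Induction gives $t_j=s/j$ for $j\le N$, so $t_N=1+O(m^{-2})$. Write $t_{N+i}=1-y_i/m$ for $0\le i\le S+M$. Let $\Lambda_i$ count the hypotheses $a$ among $\pi_{N+1},\dots,\pi_{N+i}$ with $p_a>x$. This count does not depend on $x$.

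For a member whose $G_a$ has standard deviation $\sigma$,
$$\nu\{p_a\le1<x\}=E(e^{G_a-\sigma^2/2}-1)_+=2\Phi(\sigma/2)-1.$$
For types 1, 2, and 3, these numbers are $\gamma_1\approx0.383$, $\gamma_2\approx0.520$, and $\gamma_3\approx0.954$. Put $\Gamma_i=\gamma_1\min\{i,S\}+\gamma_2(i-S)_+$. We claim that, whenever $y_0\le\dots\le y_i\le2S$,
$$m\Big(\int g_{N+i}(A_{N+i})\,d\nu-1\Big)=\Gamma_i-E\,y_{\Lambda_i}+O(S^3/m).\tag{7}$$

To see this, let $I=[1-2S/m,t_N]$. Let $\mathcal X$ be the set on which $x\in I$ and $p_a\in I$ for some $a$ of type 1, 2, or 3. Each $\log(p_a/x)$ has a bounded density, so $\nu(\mathcal X)=O(S^3/m^2)$. The highest member of type 0 occupies position $N+\Lambda_i$, and there are two cases.

- If $x\le t_{N+\Lambda_i}$, then outside $\mathcal X$ there are at least $N$ rejections, and the integrand is $1-O(m^{-2})$. This case contributes $1-Ey_{\Lambda_i}/m+O(S^3/m^2)$.
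- If $x>t_{N+\Lambda_i}$, then only members of nonzero type can be rejected. Such a member is rejected if $p_a\le1-2S/m$, and only if $p_a\le t_N$. The denominator of the integrand is $m+O(S)$. This case contributes $\Gamma_i/m+O(S^2/m^2)$.

This proves (7).

For $i\le S$, we have $\Lambda_i=i\,1\{\xi<1/2\}$. Given $\xi$, the increment $\Lambda_{S+h}-\Lambda_S$ is binomial with parameters $h$ and $q=\Phi(1-\xi)$. Hence $E\bar y_{\Lambda_i}=\Gamma_i$ for
$$\bar y_i=\lambda_1\min\{i,S\}+\lambda_2(i-S)_+,$$
where
$$\lambda_1=\frac{\gamma_1}{\Phi(1/2)},\qquad\lambda_2=\frac{\gamma_2-\lambda_1v}{\Phi(1/\sqrt2)-v},\qquad v=E[q\,1\{\xi>1/2\}].$$
Since $0\le v\le\Phi(1/2)\bar\Phi(1/2)<0.22$, both slopes lie in $[1/2,3/4]$.

Put $d_i=y_i-\bar y_i$, and let $\epsilon=O(S^3/m)$ bound both $|y_0|$ and the error in (7). We show by induction that
$$|d_i|\le20M^2\epsilon=o(1/M),\qquad 0\le i\le S+M.\tag{8}$$

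On $\{\xi<1/2\}$, the variable $q$ has the nondecreasing subprobability density
$$u(q)=e^{\Phi^{-1}(q)-1/2}\,1\{\Phi^{-1}(q)>1/2\}.$$
Therefore
$$\mu_h(l):=P\{\xi<1/2,\ \Lambda_{S+h}=S+l\}=\frac{E\,u(\mathrm{Beta}(l+1,h-l+1))}{h+1}$$
is nondecreasing in $l\le h$ and nonincreasing in $h\ge l$. In particular, $P\{\Lambda_i=i\}\ge1/(2M)$ for all $i\le S+M$.

Assume (8) for indices below $i$. Then (7) applies at the trial values $y_i=\bar y_i\pm1/4$, and its right side is negative at the larger and positive at the smaller. Its left side is nonincreasing in $y_i$ and vanishes at the actual value. The actual value thus lies between the trial values, and $|Ed_{\Lambda_i}|\le\epsilon$.

For $i\le S$, this gives $|d_i|\le3\epsilon$. For $i=S+h$, it gives $|\sum_{l\le h}\mu_h(l)d_{S+l}|\le4\epsilon$. We difference consecutive equations, as in the Eneström–Kakeya argument, to get
$$\mu_h(h)|d_{S+h}|\le\sum_{l<h}\big(\mu_{h-1}(l)-\mu_h(l)\big)|d_{S+l}|+8\epsilon.$$
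The weights on the right are nonnegative and sum to $\mu_h(h)$. The maximal error therefore grows by at most $16M\epsilon$ per step, which proves (8).

In particular, $t_1\ge\dots\ge t_{j_0}\ge1-2S/m$.

**Step 2: a strict threshold appears.** Put $\Delta=\varrho/50$. We show that
$$t_{j_1}<1-\Delta\quad\text{for some }j_1\in(j_0,j_0+w].\tag{9}$$

Let $\mathcal G$ be the event that at least $w$ of the $W_a$ exceed 5. Chernoff's bound gives $P(\mathcal G^c)\le e^{-\varrho M/8}\le m^{-2}$. On $\mathcal G$, at least $w$ members have $p_a\le x/e$: use type 3 if $\xi\le-3$, and type 2 otherwise. Also, at least $w$ members of type 2 have values at most $1/e$ times the value of type 1.

Suppose that (9) fails, and consider (6) at $j=j_0+w$. Put
$$\tau=t_{N+\min\{\Lambda_{S+M}+w,\ S+M\}}.$$
On $\mathcal G\cap\{x\le\tau\}$, the top $w$ positions pass, and the highest member of type 0 faces a threshold of at least $\tau$. Outside $\mathcal X$, there are thus at least $N$ rejections. By (8) and the bound on the slopes, this set contributes at least
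$$1-\big(\Gamma_{S+M}+3w/4+o(1)\big)/m.$$

Now consider the disjoint set $\{x>t_N\}$. A member of type 2 or 3 is rejected whenever $p_a\le1-\Delta$. On $\mathcal G$, the members of type 1 are rejected whenever their value is at most $t_{j_0}$, because the top $w$ positions then pass. This set contributes at least
$$\big(\Gamma_{S+M}+w\gamma_3-2M\Delta-o(1)\big)/m.$$

The sum exceeds one, because $w(\gamma_3-3/4)\ge\varrho M/15$, whereas $2M\Delta=\varrho M/25$. This contradicts (6).

**Step 3: no threshold up to $j_2$ is too strict.** For $i<j$,
$$g_j(A_j)-g_i(A_j)=\frac{\min\{V_j,j-i\}}{s-A_j}.$$
Hence (6) implies
$$\int\big[g_i(A_i)-g_i(A_j)\big]\,d\nu\le\frac1m\int\min\{V_j,j-i\}\,d\nu.\tag{10}$$
The integrand on the left is nonnegative by (1).

Choose a constant $C\ge1$ with $\Phi(C)^K\ge e^{-5}$, so that $\Phi(C)^M\ge m^{-1/2}$, and put $\delta=e^{-C}/4$. On the set
$$\{1/4\le x\le1/2,\ |\xi|\le1,\ \max_aW_a\le C\},$$
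all coordinates are at least $\delta$, and $g_{j_0}(A_{j_0})\ge N/s\ge3/4$.

Suppose that $t_j<\delta$ for some $j\in(j_0,j_2]$. Then $A_j=j$ on this set, so the left side of (10), with $i=j_0$, is at least $m^{-1/2}/8$. There are at most $2S$ distinct coordinates, so the right side is at most $2S^2/m=2m^{-4/5}$. This is impossible. Thus
$$t_j\ge\delta\quad\text{for }j_0<j\le j_2.\tag{11}$$

**Step 4: the last thresholds are lenient.** Let
$$\mathcal E=\{1-\Delta<x\le1-\Delta/2,\ e^{1/2-\xi}\le\delta\},$$
and define the positive constant $\kappa=\nu(\mathcal E)/16$.

On $\mathcal E$, the $S$ members of type 1 have values at most $\delta$. At stage $j_2$, the top $S$ positions therefore pass, by (11). All lower thresholds exceed $x$, by Step 1. Hence $V_{j_2}\ge N$ and $g_{j_2}(A_{j_2})\ge3/4$.

Now let $j>j_2+3M$. At most $S+2M$ coordinates are smaller than $x$, and $j-j_1\ge S+2M$. The occupant of position $j_1$ is thus at least $x$, and it fails by (9). So $g_{j_2}(A_j)\le S/m\le1/4$ on $\mathcal E$.

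Apply (10) with $i=j_2$, noting that $j-j_2\le2b_\ell$. The main group has $M+3$ distinct coordinates, and the component of a block allows no more rejections than the size of that block. Therefore
$$8\kappa m\le t_j\Big(2(M+3)b_\ell+\sum_{r=1}^Lf_r\min\{b_r,2b_\ell\}\Big)\le8f_\ell b_\ell\,t_j.$$
The last inequality uses $f_\ell\ge M$, $\sum_{r\le\ell}f_rb_r\le2f_\ell b_\ell$, and $\sum_{r>\ell}f_r\le f_\ell$. □

### 7.2 A normal model with this limit

*Proof of Theorem 4* Fix $s$, define $z$ by $2\bar\Phi(z)=\alpha$, and let $\alpha\to0$. For each $\ell$, fix an ordering of class $\ell$, and let $R_\ell(i)$ be the rank in it of a member $i$ of the main group.

Take further independent standard normals $F_0,\dots,F_L,\eta_0,\eta_\omega,\varepsilon_i$, where $\omega$ ranges over the blocks. Put
$$U_0=\frac{F_0+\sqrt3\,\eta_0}2,\qquad U_\omega=\frac{F_0+F_\ell+\eta_\omega}{\sqrt3}\quad\text{for }\omega\text{ of class }\ell.$$
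Let $Z_i$ be the unit-variance rescaling of
$$\begin{cases}U_0+z^{-1}G_i+z^{-3/2}\sum_{\ell=1}^LR_\ell(i)F_\ell+z^{-2}\varepsilon_i,&i\text{ in the main group},\\ U_\omega+z^{-2}\varepsilon_i,&i\in\omega.\end{cases}$$
The correlation matrix of $Z$ is positive definite. Adding $m$ independent coordinates with mean one gives a normal model with $T_i=|Z_i|$. Write $p_i=2\bar\Phi(|Z_i|)/\alpha$ and $t_j=2\bar\Phi(c_j)/\alpha$.

**Convergence to (6).** We have
$$s^{-1}P\{V_j>0\}\le\Psi_j\le P\{V_j>0\},\qquad\alpha t_j\le P\{V_j>0\}\le s\alpha t_j.$$
For $\alpha<1/s$, calibration therefore holds with equality, and $1/s\le t_j\le s$. Given any sequence $\alpha\to0$, pass to a subsequence along which the thresholds converge for every ordering.

The next calculation is the normal tail limit of Hüsler and Reiss (1989). Write $|U_0|=z-(\log x)/z$. The density of $x$, divided by $\alpha$, is
$$(1+o(1))\exp\{-(\log x)^2/(2z^2)\},\qquad0<x<e^{z^2}.$$
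It is bounded and tends to one. For $i$ in the main group,
$$p_i\to x\exp\big(\mathrm{Var}(G_i)/2-\mathrm{sign}(U_0)\,G_i\big),$$
and the sign does not affect the law of the limit. If some such $p_i$ is at most $s$, then $\log x$ is bounded above by a constant plus a fixed linear combination of absolute normal variables independent of $U_0$. Dominated convergence therefore applies.

The same calculation holds for each block, with $G_i=0$. Correlations between distinct blocks, or between a block and the main group, are bounded away from $\pm1$. Hence two of them simultaneously contain a value $p_i\le s$ with probability $o(\alpha)$. It follows that $\Psi_j/\alpha\to\int g_j(A_j)\,d\nu$, so the limiting thresholds solve (6).

**The observed ordering.** Let $\omega$ have class $\ell$. Condition on $U_\omega=z-(\log x)/z$ for a fixed $x$; the negative sign is symmetric. Up to terms of order $O_P(1)$:

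- $U_0=z/(2\sqrt3)$;
- every other $U_{\omega'}$ equals $z/3$ or $2z/3$;
- $F_\ell=z/\sqrt3$, and $F_r=0$ for $r\notin\{0,\ell\}$.

The main group thus lies below all blocks, and $\omega$ is on top. Within the main group,
$$Z_i=U_0+z^{-1/2}R_\ell(i)/\sqrt3+O_P(z^{-1}).$$
With conditional probability tending to one, the ordering is therefore of class $\ell$ and ends with $\omega$.

If $x<\kappa m/(f_\ell b_\ell)$, then Lemma 2 shows that all of $\omega$ is rejected with conditional probability tending to one. The events that different blocks are on top are disjoint. By Lemma 1(ii) and Fatou's lemma,
$$\liminf_{\alpha\to0}\frac{\lim_n\mathrm{FDR}_P}\alpha\ge\sum_{\ell=1}^Lf_\ell\cdot\frac{\kappa m}{f_\ell b_\ell}\cdot\frac{b_\ell}{m+b_\ell}\ge\frac{\kappa L}2.$$
Since $L=\lfloor(\log s)/46\rfloor$, the theorem follows. □

*Remark 3* The dimensions in Theorems 1 and 4 are very large, and the constant $c$ is very small. These results limit what can be proved about the method. They do not conflict with its good performance in the simulations of RSW.

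## 8 Conclusion

Exchangeability cannot be dropped from the validity theorem for the bootstrap stepdown method, even for normal data. Without studentization, no bound below one holds uniformly over the dimension and the covariance matrix. With a common null marginal, the worst limiting FDR over general limit laws has order $\alpha(1+\log\min\{s,1/\alpha\})$. Ordinary $t$-statistics attain the factor $\log s$ at sufficiently small levels.

Two questions remain. Theorem 4 does not quantify how small $\alpha$ must be, so we have not shown that normal limit laws attain the order $\alpha\log(1/\alpha)$ when $s$ is unrestricted. We also do not know the best constant in (4).
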